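# Operator Convexity and Sharp Self-Concordance of the Tetrahedral Inverse Mean-Ratio Metric in Each Vertex

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report strengthens a theorem of Munson [11, 12]: the inverse mean ratio of a tetrahedron is convex in each vertex, and the block Jacobi preconditioner for the sum $F$ of this metric over a mesh is positive definite. That theorem does not say how fast a block of the preconditioner can change, or how far a vertex can move before an element inverts. We answer both questions with constants that are independent of the mesh, and we prove a converse.

Our results concern *simple* displacements, which change the matrix of each element by a matrix of rank at most one. Moving one vertex is simple, and so is changing one coordinate of all the vertices. Let $f$ be the restriction of $F$ to a line through a feasible mesh in a simple direction.

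1. The function $f$ is operator convex. This holds in every dimension $n\ge2$ and for the whole range $0\le\alpha\le1$ of volume exponents treated in [12] (Theorem 4.3).
2. For $n\ge3$ and the scale-invariant exponent $\alpha=2/n$, we find the best mesh-independent constant in $|f^{(k)}|\le C_k(f'')^{k/2}$ for every $k\ge3$ (Theorem 5.5). For tetrahedra, $C_3\approx2.485$. Moreover, a vertex step shorter than $\sqrt[3]{20}/3$ in the norm of its Jacobi block never inverts a tetrahedron, and this radius is optimal. For triangles, no finite $C_3$ exists.
3. For triangles and tetrahedra, the inverse mean ratio is, up to an increasing affine change, the only smooth, nonconstant, similarity-invariant metric that is minimized at the ideal element and is operator convex in each vertex (Theorem 7.3).

The objective is not convex in all its variables jointly, and we make no claim about finding global minimizers.

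The strongest earlier results known to us come from elasticity. For $n=3$ and $\alpha=2/3$, the metric and its powers with exponent at least $3/4$ are polyconvex [3, 8]. Garanzha et al. [6] use polyconvexity in mesh optimization to build a positive definite modified Hessian. Ordinary convexity along simple displacements follows from polyconvexity, and we do not claim it as new. Polyconvexity alone yields neither operator convexity nor bounds on higher derivatives.

Operator convexity has been used to construct self-concordant epigraph barriers, notably by Fawzi and Saunderson [5]. Here no barrier is added, because the objective itself is self-concordant. We need the following standard notions.

**Definition 1.1 (Operator Convexity [9])** *A function $f$ on an open interval $J$ is operator convex if*
$$f((1-\lambda)X+\lambda Y)\preceq(1-\lambda)f(X)+\lambda f(Y)$$
*for all $\lambda\in[0,1]$ and all Hermitian matrices $X,Y$ of any common order with eigenvalues in $J$.*

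Matrices of order one give ordinary convexity. Half-line versions of the next result appear in [5, Theorem 2.2].

**Proposition 1.2 (Kraus [9], Bendat and Sherman [1])** *Let $J$ be an open interval containing $0$, and let $\Theta=\{\theta\mid 1+\theta s>0\text{ for all }s\in J\}$. A smooth function $f$ is operator convex on $J$ if and only if there is a finite positive measure $\nu$ on $\Theta$ such that*
$$f(s)=f(0)+f'(0)s+\frac12\int\frac{s^2}{1+\theta s}\,d\nu(\theta)\qquad(s\in J).\tag{1.1}$$
*In particular, an operator convex function on $\Re$ is a polynomial of degree at most two.*

**Definition 1.3 (Self-Concordance [13, 14])** *A smooth convex function on an open convex set is self-concordant with constant $K$ if it tends to infinity at the boundary and its restriction $f$ to every line satisfies $|f'''|\le2K(f'')^{3/2}$.*

Section 2 sets up the problem, and Section 3 reduces it to one variable. Section 4 proves operator convexity, and Section 5 determines the optimal constants. Section 6 applies these results to the preconditioner and to Newton steps. Section 7 proves the converse.

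## 2 Mean-Ratio Description

Let $n\ge2$. A simplex with vertices $y_0,\dots,y_n\in\Re^n$ has the incidence matrix $A=[\,y_1-y_0\ \cdots\ y_n-y_0\,]$. Let $W$, with $\det W>0$, be the incidence matrix of an ideal element. For nonsingular $T$ and $0\le\alpha\le1$, put
$$\mu(T)=\frac{\|T\|_F^2}{n|\det T|^\alpha}.$$
The inverse mean ratio [10, 11] is $\mu(AW^{-1})$ with $\alpha=2/n$. The arithmetic-geometric mean inequality for the squared singular values gives
$$\|T\|_F^2\ge n|\det T|^{2/n}.\tag{2.1}$$
We will use (2.1) for inverted elements as well as valid ones.

A mesh has vertices $V$, elements $e=(e_0,\dots,e_n)\in E$, and a coordinate matrix $x\in\Re^{n\times|V|}$. Each element may have its own ideal matrix $W_e$. Define
$$A_e(x)=[\,x_{e_1}-x_{e_0}\ \cdots\ x_{e_n}-x_{e_0}\,]\,W_e^{-1},\qquad F(x)=\sum_{e\in E}\mu(A_e(x)).$$
The map $A_e$ is linear. We call $x$ *feasible* if $\det A_e(x)>0$ for all $e$. The problem is to minimize $F$ over feasible $x$ with the boundary vertices fixed. We assume that every connected component of the mesh has a fixed vertex.

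A displacement $p\in\Re^{n\times|V|}$ is *simple* if $\operatorname{rank}A_e(p)\le1$ for all $e$. For feasible $x$ and simple $p$, we write
$$\delta_e=\operatorname{tr}\big(A_e(x)^{-1}A_e(p)\big),\qquad f(s)=F(x+sp),\qquad J=\{s\mid1+\delta_es>0\text{ for all }e\}.$$

A *block* is a linear space of simple displacements that vanish at the fixed vertices. If $p$ is a nonzero member of a block, then $A_e(p)\neq0$ for some $e$.

## 3 Rank-One Properties

The reduction in this section treats all vertices at once, so the permutation argument of [12] is not needed.

**Lemma 3.1** *Every displacement $u\psi^T$, with $u\in\Re^n$ and $\psi\in\Re^{|V|}$, is simple. A sum of simple displacements is simple if no two of them move vertices of the same element.*

**Proof:** We have $A_e(u\psi^T)=u\,[\,\psi_{e_1}-\psi_{e_0}\ \cdots\ \psi_{e_n}-\psi_{e_0}\,]W_e^{-1}$. For a sum of the stated kind, at most one term contributes to each $A_e$. □

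Thus the displacements of one free vertex form a block, and these are the blocks of [12]. Other blocks are obtained by moving free vertices that pairwise share no element, by changing one coordinate of all free vertices, or by translating a cluster of free vertices.

**Lemma 3.2** *Let $\det T>0$, $\operatorname{rank}P\le1$, and $\delta=\operatorname{tr}(T^{-1}P)$. Then $\det(T+sP)=(1+\delta s)\det T$, and the following hold.*

1. *If $\delta=0$, then $\mu(T+sP)$ is a convex polynomial in $s$ of degree at most two.*
2. *If $\delta\ne0$, then $\mu(T+sP)=h(1+\delta s)$ whenever $1+\delta s>0$. Here $h(t)=Q(t)t^{-\alpha}$, and $Q$ is a polynomial of degree at most two that is nonnegative on $\Re$.*
3. *If $\delta\ne0$ and $\alpha=2/n$, then $Q(t)\ge|t|^\alpha$ for every real $t$.*

**Proof:** The eigenvalues of $T^{-1}P$ are $\delta,0,\dots,0$. This gives the determinant formula and the first statement. For the second, take
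$$Q(t)=\frac{\|T+(t-1)P/\delta\|_F^2}{n(\det T)^\alpha}.$$
The matrix in the numerator has determinant $t\det T$, so (2.1) gives the third. □

For a single element, the rank condition cannot be relaxed.

**Lemma 3.3** *Let $n\ge3$, $0<\alpha\le1$, and $\operatorname{rank}P\ge2$. Then $\mu$ fails to be convex on some segment in the direction $P$ that consists of matrices with positive determinant.*

**Proof:** After multiplying by rotations on both sides, we may assume that $P=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1,\sigma_2>0$. Let $T$ be block diagonal with blocks $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $RI_{n-2}$. For large $R$, we have $\det(T+sP)>0$ on $[-1,1]$. As $R\to\infty$,
$$\mu(T+sP)/\mu(T)\to(1+\sigma_1\sigma_2s^2)^{-\alpha}.$$
The limit is larger at $s=0$ than at $s=\pm1$. □

## 4 Convexity Properties

Throughout this section, $n\ge2$ and $0\le\alpha\le1$. The first lemma is an application of the classical Stieltjes formula for $t^{-\alpha}$; see [2] for related constructions of operator convex functions.

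**Lemma 4.1** *Let $Q\ge0$ on $\Re$ be a polynomial of degree at most two, and let $h(t)=Q(t)t^{-\alpha}$. There is a finite positive measure $\nu$ on $[0,1]$ such that*
$$h''(1+s)=\int\frac{d\nu(\theta)}{(1+\theta s)^3}\qquad(s>-1).$$
*Consequently, $|h^{(k)}(1)|\le\frac{k!}{2}h''(1)$ for all $k\ge2$.*

**Proof:** If $\alpha=0$, place the mass $Q''$ at $0$. If $\alpha=1$, then $h''(t)=2Q(0)t^{-3}$, and we place the mass $2Q(0)$ at $1$. Otherwise,
$$h(t)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{Q(t)}{t+z}\,z^{-\alpha}\,dz .$$
The quotient $Q(t)/(t+z)$ and its $t$-derivatives are $O(1/(1+z))$, locally uniformly in $t>0$. We may therefore differentiate under the integral. The quotient differs from $Q(-z)/(t+z)$ by an affine function of $t$, so
$$h''(t)=\frac{2\sin\pi\alpha}{\pi}\int_0^\infty\frac{Q(-z)z^{-\alpha}}{(t+z)^3}\,dz.\tag{4.1}$$
Put $t=1+s$ and $\theta=1/(1+z)$. Then $t+z=(1+z)(1+\theta s)$, and (4.1) takes the required form.

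In all cases, differentiation gives $h^{(k)}(1)=(-1)^k\frac{k!}{2}\int\theta^{k-2}d\nu$, which implies the bound. □

In the setting of Lemma 3.2, $Q(-z)z^{-\alpha}$ is the metric of an inverted element on the same line. Thus (4.1) expresses the curvature at a valid element as a positively weighted integral of the metric over inverted elements.

**Lemma 4.2** *Under the assumptions of Lemma 3.2,*
$$n(\det T)^\alpha\,\frac{d^2}{ds^2}\mu(T+sP)\Big|_{s=0}=\frac{2(1-\alpha)}{1+\alpha}\|P\|_F^2+\frac{\alpha}{1+\alpha}\big\|2P-(1+\alpha)\delta T\big\|_F^2 .$$
*The right side is positive if $P\ne0$.*

**Proof:** Both sides equal
$$2\|P\|_F^2-4\alpha\delta\operatorname{tr}(T^TP)+\alpha(1+\alpha)\delta^2\|T\|_F^2.$$
Positivity is clear for $\alpha<1$. For $\alpha=1$, note that $P$ has rank one while $\delta T$ has rank $0$ or $n$, so $P\ne\delta T$. □

**Theorem 4.3** *Let $n\ge2$ and $0\le\alpha\le1$. Let $x$ be feasible and $p$ simple.*

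1. *The function $f$ is operator convex on $J$. It satisfies (1.1) with a measure $\nu$ of mass $f''(0)$, supported in the smallest interval containing $0$ and all the $\delta_e$.*
2. *Every derivative of $f$ of even order is nonnegative on $J$.*
3. *We have $f''(0)>0$ unless every $A_e(p)$ vanishes, and*
$$f''(0)\ge\frac{2(1-\alpha)}{n(1+\alpha)}\sum_{e\in E}\frac{\|A_e(p)\|_F^2}{\det(A_e(x))^\alpha}.$$

**Proof:** Apply Lemma 3.2 to each element. An element with $\delta_e=0$ satisfies (1.1) with a point mass at $0$. For an element with $\delta_e\ne0$, take the measure of Lemma 4.1, push it forward by $\theta\mapsto\delta_e\theta$, and multiply it by $\delta_e^2$. Since the second derivative of $s^2/(1+\theta s)$ is $2(1+\theta s)^{-3}$, this element also satisfies (1.1). Summing and applying Proposition 1.2 proves the first statement.

The second statement follows from
$$f^{(k)}(s)=(-1)^k\frac{k!}{2}\int\frac{\theta^{k-2}}{(1+\theta s)^{k+1}}\,d\nu(\theta)\qquad(k\ge2).$$
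The third follows from Lemma 4.2. □

Theorem 4.5 and Corollaries 5.2–5.4 of [12] are recovered by taking $n=3$, moving a single vertex, and retaining only the sign of $f''$.

## 5 Self-Concordance Properties

Throughout this section, $\alpha=2/n$. For any other exponent, rescaling $x$ and $p$ multiplies $f$ by an arbitrary positive number, so the inequalities below would not be scale invariant.

The extremal motion turns out to be that of the apex of a regular simplex along its altitude. The metric along this motion is
$$\phi(t)=\mu(\operatorname{diag}(1,\dots,1,t))=\Big(1-\frac\alpha2\Big)t^{-\alpha}+\frac\alpha2\,t^{2-\alpha}.$$
Write $(z)_j=z(z+1)\cdots(z+j-1)$, with $(z)_0=1$, and put
$$a(t)=\alpha(1+\alpha)t^{-\alpha},\qquad b(t)=(1-\alpha)(2-\alpha)t^{2-\alpha}.$$
For $k\ge2$,
$$\phi_k(t):=(-t)^k\phi^{(k)}(t)=\Big(1-\frac\alpha2\Big)(\alpha+2)_{k-2}\,a(t)+\frac\alpha2\,(\alpha)_{k-2}\,b(t).$$
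For $n\ge3$, define $r>0$ and $C_k$ by
$$r^2=\min_{t>0}\phi_2(t),\qquad C_k=\max_{t>0}\frac{\phi_k(t)}{\phi_2(t)^{k/2}}\quad(k\ge3).\tag{5.1}$$
Both extrema are attained, since $\phi_k/\phi_2$ is bounded and $\phi_2\to\infty$ at both ends of $(0,\infty)$.

**Lemma 5.1** *Let $n\ge3$. Then*
$$r^2=[\alpha(1+\alpha)]^{1-\alpha/2}\,[(1-\alpha)(2-\alpha)]^{\alpha/2},$$
*and $C_kr^{k-2}\ge(k-1)!$ for all $k\ge3$.*

**Proof:** The weighted arithmetic-geometric mean inequality gives $\phi_2\ge a^{1-\alpha/2}b^{\alpha/2}$. The right side is independent of $t$ and equals the stated value. Equality holds at the point $t_0$ where $a(t_0)=b(t_0)=r^2$.

The function $z\mapsto(z)_{k-2}$ is convex for $z>0$, and $(1-\frac\alpha2)(\alpha+2)+\frac\alpha2\alpha=2$. Hence
$$\phi_k(t_0)\ge r^2(2)_{k-2}=r^2(k-1)!.$$
Dividing by $\phi_2(t_0)^{k/2}=r^k$ completes the proof. □

**Lemma 5.2** *Let $n\ge3$, and let $Q$ be a polynomial of degree at most two with $Q(t)\ge|t|^\alpha$ on $\Re$. There are $\tau>0$ and a polynomial $S\ge0$ on $\Re$, of degree at most two, such that*
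$$Q(t)t^{-\alpha}=\phi(\tau t)+S(t)t^{-\alpha}\qquad(t>0).$$

**Proof:** Since $0<\alpha<1$, the hypothesis forces $Q(0)>0$ and $\deg Q=2$. Thus $Q(t)/|t|^\alpha$ attains its minimum $\gamma\ge1$ at some $t_1\ne0$. Put $\tau=1/|t_1|$ and
$$Q_\tau(t)=\Big(1-\frac\alpha2\Big)\tau^{-\alpha}+\frac\alpha2\,\tau^{2-\alpha}t^2 .$$
Then $Q_\tau(t)t^{-\alpha}=\phi(\tau t)$ for $t>0$. Also, $Q_\tau$ agrees with $|t|^\alpha$ to first order at both $t_1$ and $-t_1$.

By the choice of $t_1$, the polynomial $Q$ agrees with $\gamma|t|^\alpha$ to first order at $t_1$. Therefore $Q-\gamma Q_\tau=c\,(t-t_1)^2$ for some $c$. Evaluating at $-t_1$ gives
$$4ct_1^2=Q(-t_1)-\gamma|t_1|^\alpha\ge0.$$
Hence $S=Q-Q_\tau=(\gamma-1)Q_\tau+c\,(t-t_1)^2$ is nonnegative. □

**Lemma 5.3** *Under the assumptions of Lemma 5.2, the function $h(t)=Q(t)t^{-\alpha}$ satisfies $h''(1)\ge r^2$ and $|h^{(k)}(1)|\le C_k\,h''(1)^{k/2}$ for all $k\ge3$.*

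**Proof:** Let $u=\phi_2(\tau)$, and let $v$ be the second derivative of $S(t)t^{-\alpha}$ at $t=1$. Then $h''(1)=u+v$, where $u\ge r^2$ and, by Lemma 4.1, $v\ge0$. We obtain
$$|h^{(k)}(1)|\le C_ku^{k/2}+\frac{k!}{2}\,v\le C_k\Big(u^{k/2}+\frac k2\,u^{k/2-1}v\Big)\le C_k(u+v)^{k/2}.$$
The first inequality uses (5.1) and Lemma 4.1. The second uses Lemma 5.1 and $u\ge r^2$. The third is the convexity of $u\mapsto u^{k/2}$. □

To prove optimality for meshes, we must surround the extremal element without adding curvature.

**Lemma 5.4** *Let $n\ge2$ and $t>0$, and let the ideal element be regular. For each $R>t$ there is a feasible mesh with $n+1$ elements and one interior vertex, together with a displacement $p$ of that vertex, having the following properties.*

1. *One element has $\delta_e=1/t$ and $\mu(A_e(x+sp))=\phi(t+s)$.*
2. *For every other element, every $k\ge2$, and every $0<\beta\le1$, the $k$th derivative of $\mu(A_e(x+sp))^\beta$ at $s=0$ tends to zero as $R\to\infty$.*

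**Proof:** Place the ideal element so that its base $v_1,\dots,v_n$ is centered at the origin and its apex $z$ lies on the last coordinate axis. Subdivide the simplex with vertices $v_1,\dots,v_n,Rz$ at the interior point $tz$, and let $p$ move this point by $z$. The element over the base has $A_e=\operatorname{diag}(1,\dots,1,t)$, which proves the first property.

The other $n$ elements are congruent, so each has $\det A_e=(R-t)/n$. Each of their matrices has the form $RZ_1+tZ_2+Z_3$, with constant $Z_i$ and $Z_1\ne0$. Therefore
$$\mu(A_e)^\beta=R^{(2-\alpha)\beta}\,\eta(t/R,1/R),$$
where $\eta$ is smooth near the origin. The $k$th derivative in $t$ is $O(R^{(2-\alpha)\beta-k})$, and this exponent is negative. □

**Theorem 5.5** *Let $n\ge3$ and $\alpha=2/n$. For every mesh, every choice of ideal elements, every feasible $x$, and every simple $p$,*
$$r^2\sum_{e\in E}\delta_e^2\le f''(0),\qquad|f^{(k)}(0)|\le C_k\,f''(0)^{k/2}\quad(k\ge3).\tag{5.2}$$
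*The constant $r$ and all the constants $C_k$ are optimal, even when the ideal element is regular and $p$ moves one interior vertex. For tetrahedra,*
$$r=\frac{\sqrt[3]{20}}{3}\approx0.905,\qquad C_3=\frac{\sqrt3\,y^{1/6}(20+y)}{(5+y)^{3/2}}\approx2.485,\quad\text{where }y=\frac{15\sqrt{73}-125}{4}.$$

**Proof:** Let $f_e(s)=\mu(A_e(x+sp))$. If $\delta_e\ne0$, then $f_e^{(k)}(0)=\delta_e^k\,h^{(k)}(1)$ with $h$ as in Lemma 3.2. Lemma 5.3 gives
$$f_e''(0)\ge r^2\delta_e^2,\qquad|f_e^{(k)}(0)|\le C_k\,f_e''(0)^{k/2}.$$
These inequalities also hold if $\delta_e=0$, because $f_e$ is then a convex polynomial of degree at most two. Summing, and using $\sum c_e^{k/2}\le(\sum c_e)^{k/2}$ for $c_e\ge0$, proves (5.2).

For the meshes of Lemma 5.4, we have $f^{(k)}(0)\to\phi^{(k)}(t)$ for all $k\ge2$, and one element has $\delta_e=1/t$. Choosing $t$ to attain the relevant extremum in (5.1) proves optimality.

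For $n=3$, the value of $r$ comes from Lemma 5.1, and
$$\phi_2=\tfrac4{27}\,t^{-2/3}(5+t^2),\qquad\phi_3=\tfrac8{81}\,t^{-2/3}(20+t^2).$$
With $y=t^2$, the quotient $\phi_3/\phi_2^{3/2}$ is the displayed expression. Its logarithmic derivative vanishes exactly when $2y^2+125y-100=0$, and this equation has one positive root. □

The next theorem covers triangles and all powers of the metric. For $n=3$, it shows that a uniform bound on the third derivative holds throughout the known polyconvex range $\beta\ge3/4$, except at its endpoint.

**Theorem 5.6** *Let $n\ge2$, $\alpha=2/n$, and $\beta>0$, and put $g(s)=\sum_e\mu(A_e(x+sp))^\beta$. There is a constant $C=C(n,\beta)$ such that*
$$g''(0)\ge0\quad\text{and}\quad|g'''(0)|\le C\,g''(0)^{3/2}$$
*for all meshes, feasible $x$, and simple $p$ if and only if $\beta>n/(2n-2)$. In particular, there is no such constant for the inverse mean ratio of triangles.*

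**Proof:** The condition on $\beta$ says that $\gamma:=(2-\alpha)\beta>1$. Suppose it holds. As in the previous proof, it suffices to treat one term $g(s)=\mu(T+sP)^\beta$. Define
$$\xi=\frac{\operatorname{tr}(T^TP)}{\|T\|_F^2},\qquad\zeta^2=\frac{\|P\|_F^2}{\|T\|_F^2}-\xi^2\ge0.$$
Then $g(s)=g(0)\,((1+\xi s)^2+\zeta^2s^2)^\beta(1+\delta s)^{-\alpha\beta}$, and
$$\frac{g''(0)}{g(0)}=2\beta\zeta^2+2\beta(2\beta-1)\xi^2-4\alpha\beta^2\xi\delta+\alpha\beta(\alpha\beta+1)\delta^2 .$$
The part involving $(\xi,\delta)$ has determinant $2\alpha\beta^2(\gamma-1)>0$, so this quadratic form in $(\xi,\zeta,\delta)$ is positive definite. The quotient $g'''(0)/g(0)$ is a cubic form in the same variables, with coefficients depending only on $n$ and $\beta$. Hence
$$|g'''(0)|\le C\,g(0)^{-1/2}g''(0)^{3/2}.$$
By (2.1), $g(0)\ge1$, and the bound follows.

Now let $\gamma\le1$, so that $\beta\le1$. By Lemma 5.4, the two inequalities would have to hold at every $t>0$ for
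$$\phi(t)^\beta=n^{-\beta}\,t^\gamma\big(1+(n-1)t^{-2}\big)^\beta .$$
If $\gamma<1$, the second derivative is negative for large $t$. If $\gamma=1$, the second and third derivatives have exact orders $t^{-3}$ and $t^{-4}$ as $t\to\infty$, which contradicts the bound. □

## 6 Preconditioner Properties

For a block $L$, let $H_L(x)$ be the restriction of the Hessian of $F$ to $L$. For $p\in L$, put $\|p\|_x^2=H_L(x)[p,p]$. A decomposition of the free variables into a direct sum of blocks defines a block Jacobi preconditioner whose diagonal blocks are the $H_L(x)$.

**Corollary 6.1** *Let $n\ge2$ and $0\le\alpha\le1$, and let $x$ be feasible. Every such preconditioner is positive definite. If $n=3$ and $\alpha=2/3$, the block of a free vertex $i$ satisfies*
$$\nabla^2_{x_i,x_i}F(x)\succeq\frac{\sqrt[3]{400}}{9}\sum_{e\ni i}\frac{q_{e,i}\,q_{e,i}^T}{d_{e,i}^2}.$$
*Here $q_{e,i}$ is the inward unit normal of the face of $e$ opposite $i$, and $d_{e,i}$ is the distance from $x_i$ to the plane of that face. The constant is optimal.*

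**Proof:** The first statement is part 3 of Theorem 4.3. Moving vertex $i$ by $u$ gives $\delta_e=q_{e,i}^Tu/d_{e,i}$ for each element containing $i$. The rest therefore follows from Theorem 5.5. □

Let $p\in L$ be the Newton direction for $F$ restricted to $x+L$. Its norm $\lambda_L(x)=\|p\|_x$ is the Newton decrement.

**Corollary 6.2** *Let $n\ge3$, $\alpha=2/n$, and $K=C_3/2$. Let $x$ be feasible, and let $L$ be a block. Then $F$ is self-concordant with constant $K$ on the feasible part of $x+L$, and the following hold.*

1. *If $p\in L$ and $\|p\|_x<r$, then $x+p$ is feasible. No larger radius works for all meshes.*
2. *If $p\in L$ and $\rho=K\|p\|_x<1$, then*
$$(1-\rho)^2H_L(x)\preceq H_L(x+p)\preceq(1-\rho)^{-2}H_L(x).$$
3. *If $\lambda=\lambda_L(x)<1/K$, then the full Newton step is feasible, and the new decrement is at most $K\lambda^2/(1-K\lambda)^2$.*

*For tetrahedra, $K<5/4$.*

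**Proof:** By Lemma 3.2, every $\det A_e$ is affine on $x+L$, so the feasible part of $x+L$ is an open convex polyhedron. At a boundary point, some $A_e$ is singular. That matrix is nonzero, because it is a rank-one change of a nonsingular matrix. Hence $F\to\infty$ at the boundary, and Theorem 5.5 gives self-concordance.

If $\|p\|_x<r$, then (5.2) gives $|\delta_e|<1$ for all $e$, so $x+p$ is feasible. In Lemma 5.4 with $t=t_0$, the displacement $-t_0p$ flattens an element, and its norm tends to $r$. This proves statement 1.

Statements 2 and 3 are the standard Hessian and Newton estimates for a self-concordant function with constant $K$ and positive definite Hessian [13, Chapter 5]. □

Block coordinate descent for this objective was studied in [4]. The next corollary gives it an explicit step length that needs neither a line search nor a test for inverted elements.

**Corollary 6.3** *Let $n\ge3$ and $\alpha=2/n$. Let $x$ be feasible, and let $p$ be the Newton direction in a block, with decrement $\lambda$. Then $x^+=x+p/(1+\lambda/r)$ is feasible, and*
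$$F(x^+)\le F(x)-\frac{\lambda^2}{2(1+\lambda/r)}.$$
*Start from a feasible $x^0$, and repeatedly take this step in any block of a given family whose decrement exceeds $\varepsilon>0$. After at most*
$$2(1+\varepsilon/r)\,\varepsilon^{-2}\big(F(x^0)-|E|\big)$$
*steps, every block of the family has decrement at most $\varepsilon$.*

**Proof:** We have $f'(0)=-\lambda^2$ and $f''(0)=\lambda^2$. By (5.2), $|\delta_e|\le\lambda/r$ for all $e$. Put $s=1/(1+\lambda/r)$. Whenever $|\theta|\le\lambda/r$, we have $1+\theta s\ge s>0$. Thus $x^+$ is feasible, and Theorem 4.3 gives
$$f(s)\le f(0)-s\lambda^2+\tfrac12\,s\lambda^2.$$
This guaranteed decrease is increasing in $\lambda$, and $F\ge|E|$ by (2.1). The bound on the number of steps follows. □

## 7 Uniqueness Properties

Ordinary convexity in each vertex does not single out the inverse mean ratio, since its square has the same property. We now show that operator convexity does.

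A *shape metric* is a smooth function $m$ of the incidence matrix $A$, defined for $\det A>0$, such that $m(\sigma UA)=m(A)$ for all $\sigma>0$ and all rotations $U$. It is *operator convex in each vertex* if, along every line on which one vertex moves, it is operator convex on the interval where $\det A>0$.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors, and let $\mathbf 1$ be their sum. The lines on which one vertex moves are then $A+s\,ug^T$, with $g\in\{\mathbf e_1,\dots,\mathbf e_n,\mathbf 1\}$.

**Lemma 7.1** *If a shape metric is operator convex in each vertex, then it agrees on $SL_n(\Re)$ with a polynomial in the entries of $A$.*

**Proof:** For a traceless matrix $X$, define an operator on smooth functions on $SL_n(\Re)$ by
$$(D_Xw)(A)=\frac{d}{ds}\,w(A\exp(sX))\Big|_{s=0}.$$
These operators satisfy $[D_X,D_Y]=D_{[X,Y]}$.

The $N=n^2-1$ matrices $\mathbf e_i\mathbf e_j^T$ for $i\ne j$ and $(\mathbf e_i-\mathbf e_{i+1})\mathbf 1^T$ for $i<n$ form a basis of $\mathfrak{sl}_n(\Re)$. Each has the form $X=vg^T$ with $g^Tv=0$. Hence $A\exp(sX)=A+s(Av)g^T$ moves one vertex and has constant determinant for all real $s$. By Proposition 1.2, $m$ has degree at most two on this line. Thus $D_X^3m=0$ for every basis element $X$.

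Let $\mathcal U_d$ be the span of the functions obtained by applying at most $d$ basis operators to $m$. Reordering a product of $d$ operators changes the result by a member of $\mathcal U_{d-1}$. If $d>2N$, some operator occurs three times, and moving these occurrences to the right end gives zero. Therefore $\mathcal U=\mathcal U_{2N}$ is finite dimensional and invariant under every $D_X$.

Every finite-dimensional representation of $\mathfrak{sl}_n(\Re)$ is the differential of a representation of $SL_n(\Re)$ with polynomial entries [7]. Let $\Pi$ be the resulting representation on $\mathcal U$. For $w\in\mathcal U$, the function
$$s\mapsto\big(\Pi(\exp((1-s)X))\,w\big)(A\exp(sX))$$
has zero derivative. Hence $w(A\exp X)=(\Pi(\exp X)w)(A)$. Exponentials generate $SL_n(\Re)$, so $m(B)=(\Pi(B)m)(I)$ for all $B\in SL_n(\Re)$. The right side is a polynomial in $B$. □

**Lemma 7.2** *The polynomial in Lemma 7.1 can be chosen to have degree at most $n$ and to be invariant under left multiplication by rotations.*

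**Proof:** Choose a polynomial $G$ of least degree $d$ that agrees with $m$ on $SL_n(\Re)$. Averaging over rotations makes $G$ invariant without raising its degree. Let $G_j$ be its homogeneous part of degree $j$. Scale invariance gives
$$m(A)=\sum_{j=0}^dG_j(A)\,(\det A)^{-j/n}.\tag{7.1}$$

Suppose $d\ge1$. Then $G_d$ is not divisible by $\det$, since otherwise replacing $G_d$ by $G_d/\det$ would lower the degree of $G$.

It follows that $G_d$ does not vanish on all real singular matrices. Indeed, the singular matrices are the products $BC$ with $B$ of size $n\times(n-1)$ and $C$ of size $(n-1)\times n$. If $G_d(BC)$ vanished for all real factors, it would vanish for all complex factors. The Nullstellensatz and the irreducibility of $\det$ would then make $G_d$ divisible by $\det$.

By continuity, there is a real matrix $Z$ of rank $n-1$ with $G_d(Z)\ne0$. Some cofactor of $Z$ is nonzero, so we can choose $u$ and $j$ with $\det(Z+tu\mathbf e_j^T)=t$. By (7.1),
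$$m(Z+tu\mathbf e_j^T)=t^{-d/n}\big(G_d(Z)+o(1)\big)\qquad(t\downarrow0).$$
Apply Proposition 1.2 to this line with $t=1+s$. Here $\Theta=[0,1]$, and $1+\theta s\ge t$ for $0<t<1$. Thus (1.1) shows that the left side is $O(1/t)$, and $d\le n$. □

**Theorem 7.3** *Let $n\in\{2,3\}$ and $\alpha=2/n$. Let $m$ be a nonconstant shape metric that attains its minimum at $W$. Then $m$ is operator convex in each vertex if and only if*
$$m(A)=c_0+c_1\,\mu(AW^{-1})$$
*for some constants $c_0\in\Re$ and $c_1>0$.*

**Proof:** Sufficiency is Theorem 4.3 for a single element.

For necessity, take $G$ from Lemma 7.2. By the first fundamental theorem for $SO(n)$, an invariant polynomial is a polynomial in $\det A$ and the entries of $A^TA$ [7]. Since $\deg G\le n\le3$, the polynomial $G$ is a linear combination of $1$, $\det A$, and those entries. Hence (7.1) becomes
$$m(A)=c_0+\frac{\operatorname{tr}(BA^TA)}{(\det A)^{2/n}}$$
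for a symmetric matrix $B$. The gradient vanishes at $W$, which gives
$$WB=\tfrac1n\operatorname{tr}(BW^TW)\,W^{-T}.$$
Thus $B$ is a multiple of $W^{-1}W^{-T}$, and $m(A)=c_0+c_1\mu(AW^{-1})$. Finally, $m$ is nonconstant and both $m(A)$ and $\mu(AW^{-1})$ are minimized at $A=W$, so $c_1>0$. □
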